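# A Short Convergence Proof for the Generalized Trust Region Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noisy data lying near a low-dimensional manifold can be denoised by moving each point to a ridge of an estimated density. Pulkkinen, Mäkelä and Karmitsa designed a trust region Newton method for this task. Their main theorem states that a subsequence of its iterates converges to a point satisfying the first- and second-order ridge conditions. We derive this theorem from two elementary inequalities. The first shows that the predicted increase divided by the squared radius has lower limit zero. The second turns this fact into both ridge conditions at once. The proof needs no Lagrange multipliers, matrix factorizations, Cauchy point estimates or eigenvalue perturbation theory. A short additional argument extends the conclusion to every accumulation point.

**Keywords:** ridge; density estimation; trust region; Newton method; global convergence

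## 1 Introduction

Ridges of a probability density describe the curves and surfaces around which data concentrate. Ozertem and Erdogmus [7] used them to define principal manifolds and computed them by a subspace-constrained mean-shift iteration. Pulkkinen, Mäkelä and Karmitsa [8, 9] replaced this iteration by a trust region Newton method. To find an $m$-dimensional ridge in $\mathbb{R}^d$, their method restricts each step to the span of the Hessian eigenvectors belonging to the $d-m$ smallest eigenvalues. Its convergence is the subject of Theorem 3.3 of the report [8], to which all our numbering and comments refer.

The proof in [8] follows Moré and Sorensen [6]. It characterizes each step by a Lagrange multiplier and expresses the predicted increase through a Cholesky factor. It then shows that the multipliers tend to zero along a subsequence, and treats the gradient and the eigenvalues separately.

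For the classical case $m=0$, other proofs are available. Shultz, Schnabel and Byrd [11] and Conn, Gould and Toint [3, Chapter 6] use one estimate along the gradient and another along a direction of curvature. Rieussec and Bastin [10] work with the maximum of the two corresponding criticality measures. The concise analysis of Curtis, Lubberts and Robinson [4] also uses both estimates, and requires a different radius update. Closest to our approach is Fletcher [5, Section 5.1], who compares the optimal step directly with other feasible steps. He gives separate arguments according to whether the radii are bounded away from zero, and in one of these cases he proves the two optimality conditions separately.

We give a proof for all $m$ that makes none of these divisions. It follows one number, the predicted increase divided by the squared radius. Its ingredients have precedents. Scaled model improvements of this kind, one for each order, serve as optimality measures in Cartis, Gould and Toint [2]. Forcing the radii to zero by a sufficient increase condition is familiar from derivative-free optimization (see e.g. [1] and [10, Proposition 3.1]). Our contribution is to combine these ideas so that the second-order quotient alone proves the whole theorem, however the search subspace changes between iterations.

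Section 2 states the definitions and the method. The main theorem is proved in Subsection 3.1 and extended to all accumulation points in Subsection 3.2. Section 4 compares the argument with the earlier ones, and Appendix A contains an example concerning multiple eigenvalues.

## 2 Ridge Sets and the Projection Method

We first fix the objective function and the target set in Subsection 2.1. In Subsection 2.2 we describe the iteration and record two of its immediate properties.

### 2.1 Ridge Sets

Let $0\le m<d$, and let $x_0\in\mathbb{R}^d$ be the starting point. The following is our only assumption on the objective.

**Assumption 2.1.** *The function $f:\mathbb{R}^d\to\mathbb{R}$ is twice continuously differentiable, and the set $\mathcal L=\{x \mid f(x)\ge f(x_0)\}$ is compact.*

The objective in [8] is the Gaussian log-kernel density estimate

$$\hat p(x)=\log\left(\frac{1}{N(2\pi)^{d/2}h^d}\sum_{j=1}^N \exp\left(-\frac{\|x-y_j\|^2}{2h^2}\right)\right)$$

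with samples $y_1,\dots,y_N$ and bandwidth $h>0$. It is smooth and tends to $-\infty$ as $\|x\|\to\infty$, so it satisfies Assumption 2.1 for every $x_0$.

Write $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ for the eigenvalues of $\nabla^2f(x)$. An *ordered eigenbasis* at $x$ is an orthonormal basis $v_1,\dots,v_d$ such that $\nabla^2f(x)v_i=\lambda_i(x)v_i$ for all $i$.

**Definition 2.1.** *The set $\tilde R^m_f$ consists of the points $x$ at which some ordered eigenbasis satisfies*

$$\nabla f(x)^Tv_i=0\quad\text{and}\quad\lambda_i(x)\le0\qquad\text{for all } i>m. \tag{1}$$

*Such a point belongs to the ridge set $R^m_f$ if, in addition,*

$$\lambda_1(x)>\dots>\lambda_{m+1}(x)\quad\text{and}\quad\lambda_{m+1}(x)<0. \tag{2}$$

These are the sets of [8]. The choice of eigenbasis matters only if $m>0$ and $\lambda_m(x)=\lambda_{m+1}(x)$. At such a point, the proof in [8] takes a limit of eigenvectors at the iterates, and so does ours. Appendix A shows that the theorem would be false for a basis prescribed arbitrarily in advance.

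### 2.2 The Trust Region Iteration

Fix $\Delta_{\max}>0$ and put $\Delta_0=\Delta_{\max}/4$. At the iterate $x_k$, Algorithm 1 of [8] chooses an ordered eigenbasis $v_{k,1},\dots,v_{k,d}$. Let

$$S_k=\operatorname{span}(v_{k,m+1},\dots,v_{k,d}),\qquad q_k(s)=\nabla f(x_k)^Ts+\tfrac12s^T\nabla^2f(x_k)s,$$

and define

$$\phi_k(r)=\max\{q_k(s)\mid s\in S_k,\ \|s\|\le r\}. \tag{3}$$

The step $s_k$ is a maximizer in (3) for $r=\Delta_k$. The *predicted increase* and the acceptance ratio are

$$\pi_k=q_k(s_k)=\phi_k(\Delta_k)\ge0,\qquad \rho_k=\frac{f(x_k+s_k)-f(x_k)}{\pi_k}.$$

If $\rho_k>\frac1{10}$, the step is *accepted* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. The next radius is

$$\Delta_{k+1}=\begin{cases}\frac12\Delta_k, & \text{if }\rho_k<\frac14,\\ \min\{2\Delta_k,\Delta_{\max}\}, & \text{if }\rho_k>\frac34\text{ and }\|s_k\|=\Delta_k,\\ \Delta_k, & \text{otherwise.}\end{cases} \tag{4}$$

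As in the analysis in [8], we study the infinite sequence obtained with exact subproblem solutions and without the stopping test. Remarks 3.1 and 3.2 cover the numerical tolerances. If $\pi_k=0$, the ratio is undefined, and we keep the iterate, the radius and the eigenbasis fixed from then on.

Accepted steps increase $f$. Hence the iterates stay in $\mathcal L$, the values $f(x_k)$ converge, and

$$0\le\gamma_k:=f(x_{k+1})-f(x_k)\to0. \tag{5}$$

Next, let

$$\omega(r)=\max\{\|\nabla^2f(x+s)-\nabla^2f(x)\| \mid x\in\mathcal L,\ \|s\|\le r\}.$$

The Hessian is uniformly continuous on compact sets, so $\omega(r)\to0$ as $r\to0$. Taylor's theorem gives $|f(x_k+s_k)-f(x_k)-\pi_k|\le\omega(\Delta_k)\Delta_k^2$. Thus, whenever $\pi_k>0$,

$$|\rho_k-1|\le\omega(\Delta_k)\,\frac{\Delta_k^2}{\pi_k}. \tag{6}$$

## 3 Convergence Analysis

Subsection 3.1 contains the complete proof of the main theorem. Subsection 3.2 is needed only for the statement about arbitrary convergent subsequences. Assumption 2.1 is in force throughout.

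### 3.1 Convergence of a Subsequence

The first lemma depends only on the acceptance and radius rules.

**Lemma 3.1.** *The iteration satisfies $\liminf_{k\to\infty}\pi_k/\Delta_k^2=0$.*

*Proof.* Otherwise there is $c>0$ such that $\pi_k\ge c\Delta_k^2$ for all large $k$. Consider such a $k$. If $\rho_k<\frac14$, the radius is halved. If $\rho_k\ge\frac14$, then $\gamma_k\ge c\Delta_k^2/4$, and so $\Delta_{k+1}\le2\Delta_k\le4\sqrt{\gamma_k/c}$. Therefore

$$\Delta_{k+1}\le\tfrac12\Delta_k+4\sqrt{\gamma_k/c}. \tag{7}$$

The radii are bounded and $\gamma_k\to0$, so taking upper limits in (7) gives $\Delta_k\to0$. Then $\rho_k\to1$ by (6). By (4), the positive sequence $\{\Delta_k\}$ is eventually nondecreasing, which contradicts $\Delta_k\to0$. □

The second lemma concerns only the subproblem (3). Its points need not be iterates.

**Lemma 3.2.** *Let $x_k\to x^*$ be any convergent sequence, with an ordered eigenbasis chosen at each $x_k$, and let $0<r_k\le D$ for some constant $D$. If $\phi_k(r_k)/r_k^2\to0$, then $x^*\in\tilde R^m_f$.*

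*Proof.* After passing to a subsequence, the unit vectors $v_{k,i}$ converge to vectors $v_i$ for all $i$. The numbers $\lambda_i(x_k)=v_{k,i}^T\nabla^2f(x_k)v_{k,i}$ then converge too. Orthonormality, the eigenvalue equations and the ordering pass to the limit. Hence $v_1,\dots,v_d$ is an ordered eigenbasis at $x^*$, and $\lambda_i(x_k)\to\lambda_i(x^*)$.

Fix $i>m$ and $0<t\le1$. Both vectors $\pm tr_kv_{k,i}$ are feasible in (3) for $r=r_k$. Choosing the better sign and using $r_k\le D$, we obtain

$$\frac{\phi_k(r_k)}{r_k^2}\ \ge\ \frac tD\,|\nabla f(x_k)^Tv_{k,i}|+\frac{t^2}2\lambda_i(x_k). \tag{8}$$

Letting $k\to\infty$ and dividing by $t$ yields

$$\frac1D\,|\nabla f(x^*)^Tv_i|+\frac t2\lambda_i(x^*)\le0.$$

Thus $\lambda_i(x^*)\le0$, and letting $t\to0$ gives $\nabla f(x^*)^Tv_i=0$. □

For $f=\hat p$, the next statement is Theorem 3.3 of [8].

**Theorem 3.1.** *For $0\le m<d$, any sequence $\{x_k\}$ generated by the iteration from $x_0$ has a subsequence converging to a point of $\tilde R^m_f$.*

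*Proof.* By Lemma 3.1 and the compactness of $\mathcal L$, there is a subsequence along which $\pi_k/\Delta_k^2\to0$ and $x_k$ converges. Apply Lemma 3.2 to it with $r_k=\Delta_k$ and $D=\Delta_{\max}$. □

**Remark 3.1.** The implementation in [8] stops when the projection of $\nabla f(x_k)$ onto $S_k$ has norm below a given $\varepsilon_{pr}>0$. The square of this norm is $\sum_{i>m}(\nabla f(x_k)^Tv_{k,i})^2$, which tends to zero along the subsequence selected in the proof of Lemma 3.2. The test is therefore met after finitely many iterations.

**Remark 3.2.** Algorithm 2 of [8] may return an approximate boundary step. This step maximizes $q_k(s)-\frac\kappa2\|s\|^2$ on $S_k$ for some $\kappa\ge0$, and its length differs from $\Delta_k$ by less than $10^{-5}\Delta_k$. It is therefore an exact maximizer in (3) for $r_k=\|s_k\|$. With $\pi_k=q_k(s_k)$, inequality (6) holds with $4\omega(2\Delta_k)$ in place of $\omega(\Delta_k)$, and the proof of Lemma 3.1 is unchanged. Since $\frac12\le r_k/\Delta_k\le2$, Lemma 3.2 gives Theorem 3.1 for these steps as well.

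### 3.2 Arbitrary Accumulation Points

Corollary 3.1 of [8] concerns the limit of any convergent subsequence. It rests on Lemma 3.4 there, whose last step deduces a lower bound on the radii from $\rho_k\ge\frac14$ along a subsequence. That step needs further justification, because the radius may shrink at the omitted indices. The following theorem supplies the required conclusion. The use of radius expansion to control all accumulation points is known for $m=0$ (see [3, Section 6.6]).

**Theorem 3.2.** *Every accumulation point of the iterates belongs to $\tilde R^m_f$.*

*Proof.* Suppose that an accumulation point $x^*$ lies outside $\tilde R^m_f$. By Theorem 3.1 the iterates are not eventually constant, so $\pi_k>0$ for all $k$.

Put $r_k=\Delta_k$ if $\|s_k\|=\Delta_k$, and $r_k=\Delta_{\max}$ otherwise. In the latter case $s_k$ is a local maximizer of the quadratic $q_k$ on $S_k$, and hence a global one. Thus $\pi_k=\phi_k(r_k)$ for all $k$. By Lemma 3.2, there are $c,\delta>0$ such that

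$$\pi_k\ge cr_k^2\ge c\Delta_k^2\qquad\text{whenever }\|x_k-x^*\|\le2\delta. \tag{9}$$

Decrease $\delta$ so that $\delta<\Delta_{\max}$ and $\omega(\delta)<c/4$. Call an index $k$ *near* if $\|x_k-x^*\|\le2\delta$. By (5), choose $K$ such that $\gamma_k\le c\delta^2/40$ for all $k\ge K$. We have two implications:

(a) If $k$ is near and $\Delta_k\le\delta$, then $\rho_k>\frac34$.

(b) If $k\ge K$ is near and its step is accepted, then $\Delta_{k+1}=2\Delta_k<\delta$.

Statement (a) follows from (6) and (9). For (b), acceptance gives $cr_k^2/10<\gamma_k$, so $r_k<\delta/2<\Delta_{\max}$. Hence $\|s_k\|=\Delta_k=r_k$, and the radius doubles by (a) and (4).

Take $k\ge K$ with $\|x_k-x^*\|\le\delta$. A rejection keeps the iterate and halves the radius, so by (a) we may assume that step $k$ is accepted. We claim that every $j\ge k$ is near, has an accepted step and satisfies

$$\|x_j-x^*\|\le\delta+\Delta_j.$$

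This holds for $j=k$. If it holds for $j$, then (b) gives $\Delta_{j+1}<\delta$ and

$$\|x_{j+1}-x^*\|\le\delta+2\Delta_j=\delta+\Delta_{j+1}<2\delta.$$

So $j+1$ is near, and its step is accepted by (a). This proves the claim. By (b), the radius now doubles at every iteration from $k$ on, which contradicts $\Delta_j\le\Delta_{\max}$. □

Assumptions 3.1 and 3.3 of [8] imply that the limit point satisfies (2). Corollary 3.1 of [8] is therefore contained in the following consequence of Theorem 3.2 and Definition 2.1.

**Corollary 3.1.** *If a subsequence of the iterates converges to a point $x^*$ satisfying (2), then $x^*\in R^m_f$.*

## 4 Conclusions and Discussion

The convergence theorem of Pulkkinen, Mäkelä and Karmitsa follows from inequalities (7) and (8), together with Taylor's theorem and compactness.

Inequality (8) uses only the fact that the step is at least as good as two explicit competitors. It replaces the multiplier characterization of the step (Lemmata 3.1, 3.3 and A.1 of [8]) and the Cholesky estimates built on it. It also does the work of both the gradient estimate and the curvature estimate of the classical theory.

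Inequality (7) holds at accepted and rejected steps alike. There is thus no need to extract or count the successful iterations, or to follow Fletcher's two cases for the radii.

The Gaussian form of the objective was used only to verify Assumption 2.1, so the results hold for every twice continuously differentiable function with a compact initial superlevel set. Like the theorem in [8], they concern accumulation points, and we do not claim that the whole sequence converges.

## A Choice of Eigenvectors at the Limit Point

The following example shows that the eigenbasis in Definition 2.1 cannot be prescribed arbitrarily. It is not used in the proofs above.

Take $d=2$, $m=1$, $h=1$ and the four samples $(\pm1,\pm2)$. Up to an additive constant, $\hat p(u,w)=a(u)+b(w)$, where

$$a(u)=\log\cosh u-\tfrac12u^2,\qquad b(w)=\log\cosh2w-\tfrac12w^2.$$

The function $b''(w)=4\cosh^{-2}(2w)-1$ decreases strictly from $3$ towards $-1$ for $w\ge0$, and $b'(0)=0$. Hence $b'$ has a unique positive zero $w^*$, and $-1<b''(w^*)<0$. Since $a''(u)=-\tanh^2u$, there is $u^*>0$ with $a''(u^*)=b''(w^*)$. Moreover, $a'(u^*)=\tanh u^*-u^*\ne0$.

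At a point $(u^*,w)$ with $w>w^*$, we have $b''(w)<a''(u^*)$, so the search subspace is the second coordinate axis. By strict concavity of $b'$ on the positive axis, the Newton step $s=-b'(w)/b''(w)$ satisfies $w^*<w+s<w$. Its predicted increase is $\frac12|b''(w)|s^2$, and the model error is $O(|s|^3)$. For $w$ close enough to $w^*$, it follows that $|s|<\Delta_0$ and that the acceptance ratio exceeds $\frac14$.

Started from such a point, the iteration takes Newton steps with a constant radius. It converges to $x^*=(u^*,w^*)$ without reaching it, so the eigenvectors assigned to $x^*$ have no influence on the iterates.

The Hessian at $x^*$ is a negative multiple of the identity, and the gradient is a nonzero multiple of the coordinate vector $e_1$. Condition (1) therefore holds for the ordered eigenbasis $(e_1,e_2)$ and fails for the ordered eigenbasis $(e_2,e_1)$.
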